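\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title[Average-case SOCP inner approximations]{Convex polynomial programs and the optimal exponent of average-case SOCP inner approximations}
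\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C23; 90C25; 90C22; 52A23}
\keywords{Convex polynomial optimization; second-order cone programming; first-order SDSOS-convex polynomial; inner approximation; lower bound.}

\begin{document}

\begin{abstract}
In this paper, we determine, up to logarithmic factors, how well convex polynomial programs of fixed degree can be approximated from the inside, on average, by second-order cone programs (SOCPs) of polynomial size.
Let $K\subset\R^n$ be a compact set with nonempty interior, defined by $m$ convex polynomial inequalities of degree at most $2d.$
We show that $K$ contains the projection of a set defined by $O(mn^{2d})$ first-order SDSOS-convex polynomial inequalities, whose dilate by the factor $n^{1/4-1/(4d)},$ up to logarithms of $n$ and $m,$ covers $99\%$ of the volume of $K.$
For any centered Gaussian distribution of linear objectives, a set of the same kind attains the expected optimal value within such a factor.
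The exponent is optimal in both statements, even for a single SOS-convex constraint and arbitrary SOCPs of size $\exp(n^{o(1)}).$
The approximating sets are shown to exist; we do not give a polynomial-time algorithm for finding them.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:1}
Let $f_1,\ldots,f_m$ be convex polynomials on $\R^n$ of degree at most $2d,$ where $d\geq2$ is fixed. We study the program
\begin{align}\label{P}
\max_{\bx\in\R^n}\ \left\{\langle\bxi,\bx\rangle \colon f_i(\bx)\leq0,\ i=1,\ldots,m\right\},\tag{${\rm P}$}
\end{align}
and write $K$ for its feasible set.
If the $f_i$ are SOS-convex, then $K$ has a semidefinite programming (SDP) representation of polynomial size \cite{Helton2010}.

Large SDP problems are expensive, and this led Ahmadi and Majumdar \cite{Ahmadi2019} to the scaled diagonally dominant sums of squares (SDSOS), which require only second-order cone programming (SOCP).
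Chuong, Jeyakumar and Li \cite{Chuong2019} used them to define {\em first-order SDSOS-convex polynomials}, for which an SOCP relaxation of polynomial size is exact under suitable assumptions.
Recently, Yang, Jiao and Lee \cite{Yang2025} extended this exactness to suprema of such polynomials over compact SOCP representable parameter sets.

\subsection{Motivations}
It is natural to ask how much of convex polynomial optimization can be reached along these lines.
The class itself is narrow: its polynomials are separable (Proposition~\ref{prop:class}).
With auxiliary variables, however, it describes every sum of even powers of affine functions.
This raises two questions.
How large a part of a general feasible set $K$ can be described by such sums?
And would some richer family of SOCP problems, still of polynomial size, do substantially better?

The earlier results known to us do not answer these questions.
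Scheiderer \cite{Scheiderer2025} proved that compact convex semi-algebraic sets with Nash-smooth boundary of strictly positive curvature are SOCP representable, with no bound on the size.
The classical approximation of small size is an inscribed ellipsoid. Already for $K=\{\bx\colon\sum_i x_i^{2d}\leq1\},$ every such ellipsoid loses a factor of order at least $n^{1/2-1/(2d)}$ in the $n$-th root of the volume; see \cite{AGM2015}.
For arbitrary convex bodies, Litvak, Rudelson and Tomczak-Jaegermann \cite{Litvak2014} showed that projections of polytopes with polynomially many facets cannot guarantee a Banach--Mazur distance below the order $\sqrt{n/\log n}.$
Fawzi \cite{Fawzi2021} proved that polytopes which contain the density matrices and have comparable Gaussian width need extended formulations of stretched-exponential size.

\subsection{Contributions}
Assume that $K$ is compact with nonempty interior, and put
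\begin{align*}
\theta:=\frac14-\frac1{4d}.
\end{align*}
This is half of the exponent just quoted for ellipsoids; for quartic constraints, $\theta=1/8.$
With constants $C$ depending only on $d,$ we prove the following.
\begin{itemize}
\item The set $K$ contains the projection $P$ of a set defined by $O(mn^{2d})$ first-order SDSOS-convex polynomial inequalities, such that the dilate of $P$ about the centroid of $K$ by the factor $Cn^\theta(\log n)^{3/2}\log(2m/\varepsilon)$ covers all but an $\varepsilon$-fraction of $K$ (Theorem~\ref{thm:volume}). The $f_i$ need not be SOS-convex.
\item For every centered Gaussian distribution of $\bxi,$ there is a set $P\subset K$ of the same kind such that replacing $K$ by $P$ reduces the expected optimal value of \eqref{P} by a factor of at most $Cn^\theta(\log n)^{3/2}(\log 2m)^{1/2}$ (Theorem~\ref{thm:value}).
\item When $n$ is a perfect square, there is a single SOS-convex constraint for which every inner approximation with an SOCP representation of size $N$ loses a factor of at least $C^{-1}n^\theta(\log2N)^{-3/2}.$ This holds for the $n$-th root of the volume, and for the expected optimal value with standard Gaussian $\bxi$ (Theorem~\ref{thm:lower}).
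\end{itemize}
Thus, for these two measures and in the worst case over $K,$ projections of the programs treated in \cite{Chuong2019,Yang2025} are optimal among all SOCP inner approximations of polynomial size, up to logarithmic factors.

The main new ingredient is a bound on the Gaussian averages of the derivatives of an arbitrary convex polynomial (Proposition~\ref{prop:frob}).
Two earlier results are closest to it.
Paouris and Valettas \cite{Paouris2018} proved the corresponding variance bound for norms of subspaces of $L_p.$
Hopkins and Tiegel \cite{Hopkins2026} obtained the exponent $\theta$ for approximating the $2\to2d$ norm of a matrix; by duality, their SOS certificate is a moment inequality for a special class of convex forms.
At the cost of logarithms, we extend both statements to all convex forms (Corollary~\ref{cor:var} and Remark~\ref{rem:HT}).
The lower bound adapts the proof of \cite[Theorem~2]{Fawzi2021}, which in turn draws on Klartag and Regev \cite{Klartag2011}.

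Section~\ref{sect:2} fixes notation and collects standard tools.
Section~\ref{sect:3} bounds a convex polynomial from above by a sum of powers, and Section~\ref{sect:4} applies this to \eqref{P}.
Section~\ref{sect:5} contains the lower bound, and Section~\ref{sect:6} concludes.

\section{Notation and preliminaries}\label{sect:2}
Throughout, $n\geq2,$ and $C$ denotes a positive constant that depends only on $d$ and may change from line to line. We put
\begin{align*}
L:=1+\log_2n,\qquad \alpha:=n^{\theta}L^{3/2}.
\end{align*}
For vectors, matrices and tensors alike, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is its norm.
The operator norm is $\|\cdot\|_{\rm op}.$
For a real random variable $\zeta,$ we write $\|\zeta\|_{L^r}:=(\E|\zeta|^r)^{1/r}.$
The letter $G$ stands for a standard Gaussian vector in $\R^n.$
For a centered Gaussian vector $Z$ with covariance $\Sigma$ and a polynomial $p,$ integration by parts gives $\E[p(Z)Z]=\Sigma\,\E\nabla p(Z).$

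For a nonempty bounded set $P\subset\R^n$ and a centered Gaussian vector $\bxi,$ let
\begin{align*}
\sigma_P(\bv):=\sup_{\bx\in P}\langle\bv,\bx\rangle,\qquad w_{\bxi}(P):=\E\,\sigma_P(\bxi).
\end{align*}
Thus $w_{\bxi}(K)$ is the expected optimal value of \eqref{P}. It does not change when $K$ is translated.

\begin{definition}[see \cite{Helton2010,Ahmadi2019,Chuong2019}]
A polynomial is {\em SDSOS} if it is a sum of squares of polynomials with at most two terms each.
For a polynomial $f,$ put
\begin{align*}
h_f(\bx,\by):=f(\bx)-f(\by)-\langle\nabla f(\by),\bx-\by\rangle.
\end{align*}
Then $f$ is {\em SOS-convex} if $h_f$ is a sum of squares, and {\em first-order SDSOS-convex} if $h_f$ is SDSOS.
\end{definition}

\begin{definition}[SOCP representation]
An {\em SOCP representation of size $N\geq1$} of a set $P\subset\R^n$ is a description
\begin{align}\label{lift}
P=\left\{\bx\in\R^n\colon\exists\,\bz\ \text{ such that }\ A_j(\bx,\bz)\succeq0,\ j=1,\ldots,N\right\},
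\end{align}
where the $A_j$ are affine maps into the symmetric $2\times2$ matrices. The number of auxiliary variables is arbitrary.
\end{definition}

\begin{remark}
A second-order cone constraint of dimension $k$ splits into $O(k)$ constraints of this form \cite{Ben2001}, and a scaled diagonal dominance constraint of order $q$ into $O(q^2)$ of them \cite{Ahmadi2019}.
In particular, under assumption (A2) of \cite{Yang2025}, the proof of \cite[Theorem~4.2]{Yang2025} represents the feasible sets considered there with size polynomial in the dimensions of the data, for fixed degree.
\end{remark}

We use the following classical inequalities. See \cite{AGM2015} for (i) and (iv), \cite[Chapters~9 and~11]{ODonnell2014} for (ii) and (iii), and \cite[Section~7.3]{Vershynin2018} for (v).

\begin{lemma}\label{lem:classical}
Let $r\geq2.$
\begin{itemize}
\item[{\rm (i)}] {\rm (Borell)} If $X$ is Gaussian or uniform on a convex body, and $p$ is a seminorm, then $\|p(X)\|_{L^r}\leq Cr\,\E p(X).$
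\item[{\rm (ii)}] {\rm (Nelson)} Let $(U_\tau\phi)(\bx):=\E\phi(\tau\bx+\sqrt{1-\tau^2}\,G)$ with $\tau=(r-1)^{-1/2}.$ Then $\|(U_\tau\phi)(G)\|_{L^r}\leq\|\phi(G)\|_{L^2}.$
\item[{\rm (iii)}] {\rm (Bonami)} If $\zeta$ is a polynomial of degree at most two in independent uniform signs, then $\|\zeta\|_{L^r}\leq(r-1)\|\zeta\|_{L^2}.$
\item[{\rm (iv)}] {\rm (Urysohn)} If $P\subset\R^n$ is nonempty, bounded and convex, then $\vol(P)^{1/n}\leq Cw_G(P)/n.$
\item[{\rm (v)}] A $q\times q$ matrix with independent standard Gaussian entries has expected operator norm at most $2\sqrt q.$
\end{itemize}
\end{lemma}

The next lemma is one direction of the factorization theorem of Gouveia, Parrilo and Thomas \cite{Gouveia2013}. We recall the proof to show that no constraint qualification is needed.

\begin{lemma}\label{lem:factor}
Let $P\neq\emptyset$ be given by \eqref{lift}, and suppose that $\sigma_P(\bv)\leq1.$
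Then there are a number $\kappa_0\geq0$ and $2\times2$ matrices $B_j\succeq0$ such that
\begin{align*}
1-\langle\bv,\bx\rangle=\kappa_0+\sum_{j=1}^N\langle A_j(\bx,\bz),B_j\rangle
\end{align*}
for all $(\bx,\bz)$ that satisfy the constraints in \eqref{lift}.
\end{lemma}
\begin{proof}
Let $F$ be the set of these pairs, and let $\bw^\circ$ be a relative interior point of $F.$
If $A_j(\bw^\circ)\bu=0,$ then the affine function $\langle A_j(\cdot)\bu,\bu\rangle$ is nonnegative on $F$ and zero at $\bw^\circ,$ so it vanishes on $F.$
Hence $A_j(\cdot)\bu=0$ on $F$ and on its affine hull.
Restrict the variables to this affine hull, and compress each $A_j$ to the range of $A_j(\bw^\circ).$
The new system still defines $F$ and is strictly feasible.
The identity now follows from strong conic duality \cite{Ben2001}.
\end{proof}

We also need to compare an arbitrary random vector with a Gaussian one.

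\begin{lemma}\label{lem:gauss}
Let $g$ be a convex polynomial of degree at most $2d$ with $g\geq g(0)=0.$
\begin{itemize}
\item[{\rm (i)}] $g(t\bx)\leq Ct^{2d}g(\bx)$ for all $\bx$ and all $t\geq1.$
\item[{\rm (ii)}] If $X$ is a bounded random vector with mean zero, and $Z$ is a centered Gaussian vector with the same covariance, then $\E g(Z)\leq C\,\E g(X).$
\end{itemize}
\end{lemma}
\begin{proof}
The coefficients of a univariate polynomial of degree at most $2d$ are bounded by $C$ times its maximum modulus on $[0,1].$
Since $0\leq g(s\bx)\leq g(\bx)$ for $s\in[0,1],$ this proves (i).
For the same $s,$ convexity and (i) give
\begin{align*}
0\leq g(\bz+s\bx)\leq\tfrac12g(2\bz)+\tfrac12g(2\bx)\leq C\big(g(\bz)+g(\bx)\big).
\end{align*}
Looking at the coefficient of $s^2,$ we get $\langle\nabla^2g(\bz)\bx,\bx\rangle\leq C(g(\bz)+g(\bx)).$

Take $X$ and $Z$ independent, and apply the last inequality to $\bx=tX$ with $t\geq1.$
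By convexity and integration by parts,
\begin{align*}
\E g(Z)\leq\E\langle\nabla g(Z),Z\rangle=\E\langle\nabla^2g(Z)X,X\rangle\leq Ct^{-2}\,\E g(Z)+Ct^{2d-2}\,\E g(X).
\end{align*}
Choosing $t$ with $Ct^{-2}\leq1/2$ proves (ii).
\end{proof}

\section{First-order SDSOS-convex majorants of convex polynomials}\label{sect:3}
In this section, we identify the first-order SDSOS-convex polynomials. We then show that, after a linear substitution, they give economical upper bounds for all convex polynomials.

\subsection{The class of first-order SDSOS-convex polynomials}
For every integer $k\geq1,$ direct expansion gives
\begin{align}\label{identity}
s^{2k}-2kst^{2k-1}+(2k-1)t^{2k}=k(st^{k-1}-t^k)^2+\sum_{j=0}^{k-2}(k-1-j)\big(s^{j+2}t^{k-2-j}-s^jt^{k-j}\big)^2.
\end{align}
So even powers of a variable are first-order SDSOS-convex (cf.\ \cite{Chuong2019}). Together with the affine functions, they generate the whole class.

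\begin{proposition}\label{prop:class}
A polynomial $f$ is first-order SDSOS-convex if and only if
\begin{align*}
f(\bx)=\ell(\bx)+\sum_{i=1}^n\sum_{k\geq1}c_{ik}x_i^{2k},
\end{align*}
where $\ell$ is affine and all $c_{ik}\geq0.$
\end{proposition}
\begin{proof}
Sufficiency follows from \eqref{identity}.
Conversely, write $h_f=\sum_j p_j^2,$ where each $p_j$ has at most two terms.
Give the monomial $\bx^{\beta}\by^{\beta'}$ the multidegree $\beta+\beta'\in\N^n.$
Since $h_f(\bx,\bx)=0,$ we have $p_j(\bx,\bx)=0,$ so each nonzero $p_j$ consists of two terms of equal multidegree.
Hence every multihomogeneous component of $h_f$ is nonnegative.
If $u(\bx)=c\,\bx^\beta$ is a term of $f,$ then the component of multidegree $\beta$ is $h_u.$ Therefore $u$ is convex.

Suppose that $c\neq0$ and $|\beta|\geq2.$
Then $u(\bx)=h_u(\bx,0)\geq0,$ so $c>0$ and all exponents are even.
If $u$ involved two variables, it would vanish at the points $n\be_1,\ldots,n\be_n$ of the coordinate axes and be positive at their average. This contradicts convexity.
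\end{proof}

\begin{remark}
Let $f$ be a first-order SDSOS-convex semi-algebraic function in the sense of \cite{Yang2025}. It is the supremum of a compact family of the above polynomials, so changing the sign of $x_1$ changes $f$ by at most a constant times $|x_1|.$
The function $(x_1+x_2)^2$ does not have this property.
Hence, contrary to \cite[Example~3.2(c)]{Yang2025}, a general least squares function $\|A\bx-\mathbf b\|^2$ enters that class only through auxiliary variables $\bz=A\bx-\mathbf b.$
We allow such variables from now on.
\end{remark}

\subsection{Gaussian averages of derivatives}
The next lemma estimates the Hessian at a Gaussian point in a direction that depends linearly on that point.

\begin{lemma}\label{lem:key}
Let $\varphi$ be a convex polynomial of degree at most $2d$ on a Euclidean space $V$ with $\dim V\leq n.$
Let $Z$ be a standard Gaussian vector in $V,$ and put $B:=\E\nabla^2\varphi(Z).$
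Then, for every linear map $M\colon V\to V,$
\begin{align*}
\E\langle\nabla^2\varphi(Z)MZ,MZ\rangle\leq CL\left\langle B,\ MM^T+M^TM+\frac{\|M\|^2}{n}I\right\rangle.
\end{align*}
\end{lemma}
\begin{proof}
Denote the left-hand side by $\nu(M)^2.$
Since $\varphi$ is convex, $\nu$ is a seminorm and $B\succeq0.$
Integration by parts gives $\E\langle\nabla\varphi(Z),DZ\rangle=\langle B,D\rangle$ for every matrix $D.$
We estimate $\nu$ on three kinds of matrices.

First, let $A$ be skew-symmetric.
The function $t\mapsto\E\varphi(e^{tA}Z)$ is constant, and its second derivative at zero is $\nu(A)^2+\langle B,A^2\rangle.$ Thus
\begin{align}\label{skew}
\nu(A)^2=\langle B,A^TA\rangle.
\end{align}

Second, let $\Pi$ be an orthogonal projection, and put $Z':=Z-\Pi Z.$
The polynomial $\chi(t):=\langle\nabla^2\varphi(Z'+t\Pi Z)\Pi Z,\Pi Z\rangle$ is nonnegative and has degree at most $2d-2.$
All norms on the space of polynomials of this degree are equivalent, so
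\begin{align*}
\chi(1)\leq C\int_0^1\chi(t)\,dt=C\langle\nabla\varphi(Z)-\nabla\varphi(Z'),\Pi Z\rangle.
\end{align*}
The vectors $Z'$ and $\Pi Z$ are independent. Taking expectations, we obtain
\begin{align}\label{proj}
\nu(\Pi)^2\leq C\langle B,\Pi\rangle.
\end{align}

Third, let $R\succeq0$ and $b:=\|R\|_{\rm op}>0.$
Let $\Pi_t$ be the spectral projection of $R$ for the eigenvalues greater than $t.$
Then $R=\int_0^b\Pi_t\,dt$ and $R^2=\int_0^b2t\,\Pi_t\,dt.$
Apply the triangle inequality and \eqref{proj}, split the integral at $b/\sqrt n,$ and use the Cauchy--Schwarz inequality on the second part:
\begin{align*}
\nu(R)&\leq C\int_0^b\langle B,\Pi_t\rangle^{1/2}dt\\
&\leq\frac{Cb}{\sqrt n}(\tr B)^{1/2}+C\left(\int_{b/\sqrt n}^b\frac{dt}t\right)^{1/2}\left(\int_0^bt\langle B,\Pi_t\rangle\,dt\right)^{1/2}.
\end{align*}
Therefore
\begin{align}\label{psd}
\nu(R)^2\leq CL\left\langle B,\ R^2+\frac{\|R\|_{\rm op}^2}nI\right\rangle,
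\end{align}
which also holds for $R=0.$

Finally, write $M=A+R_+-R_-,$ where $A$ is the skew-symmetric part of $M,$ and $R_\pm$ are the positive and negative parts of its symmetric part.
Then $\|R_\pm\|_{\rm op}\leq\|M\|$ and $A^TA+R_+^2+R_-^2=\frac12(MM^T+M^TM).$
The lemma follows from \eqref{skew}, \eqref{psd} and the triangle inequality.
\end{proof}

For a polynomial $f,$ let $T_k(f):=\E\nabla^kf(G).$ This is the symmetric tensor with entries $\E\,\partial_{i_1}\cdots\partial_{i_k}f(G).$
When $f$ is convex, the higher tensors are controlled by the matrix $T_2(f).$

\begin{proposition}\label{prop:frob}
Let $f$ be a convex polynomial on $\R^n$ of degree at most $2d,$ and let $2\leq k\leq2d.$
Let $\Pi$ be an orthogonal projection with $\Pi\,T_2(f)\,\Pi\preceq\eta I.$ Then
\begin{align*}
\big\|(I\otimes\Pi^{\otimes(k-1)})\,T_k(f)\big\|^2\leq CL^{k-2}\,\eta\,\tr T_2(f).
\end{align*}
\end{proposition}
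\begin{proof}
Put $a:=k-2$ and $\delta:=(a+1)^{-1/2}.$
Write $G=\delta(G_0+\cdots+G_a)$ with independent standard Gaussian vectors $G_b.$
Let $H:=\nabla^2f(G),$ and let $V$ be the range of $\Pi.$
For $0\leq b\leq a,$ let $\mathcal U_b$ be the space of random vectors $\psi(\Pi G_1,\ldots,\Pi G_b),$ where $\psi\colon V^b\to V$ is multilinear; in particular, $\mathcal U_0=V.$
We claim that
\begin{align}\label{induction}
\E\langle H\bu,\bu\rangle\leq(CL)^b\,\eta\,\E\|\bu\|^2\quad\text{for all }\bu\in\mathcal U_b.
\end{align}

For $b=0,$ this is the assumption on $\Pi.$
Let $b\geq1$ and $Z:=\Pi G_b.$
Then $\bu=MZ,$ where the map $M\colon V\to V$ depends multilinearly on $\Pi G_1,\ldots,\Pi G_{b-1}.$
The pair $(M,G-\delta Z)$ is independent of $Z.$
Condition on this pair, and apply Lemma~\ref{lem:key} to the convex polynomial $\varphi(\bz):=\delta^{-2}f((G-\delta Z)+\delta\bz)$ on $V.$ Its Hessian at $Z$ is the compression of $H$ to $V.$
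Taking expectations again, and extending $M$ by zero on $V^\perp,$ we get
\begin{align*}
\E\langle H\bu,\bu\rangle\leq CL\ \E\left\langle H,\ MM^T+M^TM+\frac{\|M\|^2}n\Pi\right\rangle.
\end{align*}
Let $(\bv_i)$ be an orthonormal basis of $V.$
The matrix paired with $H$ equals $\sum_{\bw}\bw\bw^T,$ where $\bw$ runs through the list of all vectors
\begin{align*}
M\bv_i,\qquad M^T\bv_i,\qquad n^{-1/2}\langle M\bv_j,\bv_l\rangle\bv_i.
\end{align*}
Each of them belongs to $\mathcal U_{b-1},$ and $\sum_{\bw}\E\|\bw\|^2\leq3\E\|M\|^2=3\E\|\bu\|^2.$
So \eqref{induction} follows by induction.

Now let $S:=(I\otimes\Pi^{\otimes(k-1)})T_k(f).$
For $i=1,\ldots,n,$ define $\bu_i\in\mathcal U_a$ by
\begin{align*}
(\bu_i)_j:=\sum_{l_1,\ldots,l_a}S_{ijl_1\cdots l_a}(G_1)_{l_1}\cdots(G_a)_{l_a}.
\end{align*}
Then $\sum_i\E\|\bu_i\|^2=\|S\|^2.$
One integration by parts in each of $G_1,\ldots,G_a$ gives
\begin{align*}
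\sum_{i=1}^n\E\langle H\be_i,\bu_i\rangle=\delta^a\langle T_k(f),S\rangle=\delta^a\|S\|^2.
\end{align*}
Since $H\succeq0,$ the Cauchy--Schwarz inequality and \eqref{induction} yield
\begin{align*}
\delta^{2a}\|S\|^4\leq\tr T_2(f)\,\sum_{i=1}^n\E\langle H\bu_i,\bu_i\rangle\leq\tr T_2(f)\,(CL)^a\,\eta\,\|S\|^2.
\end{align*}
As $a\leq2d-2,$ this is the required estimate.
\end{proof}

The case $\Pi=I$ has a consequence of independent interest.

\begin{corollary}\label{cor:var}
Let $f$ be a convex form of degree $2d$ on $\R^n$ such that $\E\nabla^2f(G)$ is a multiple of the identity. Then
\begin{align*}
\Var f(G)\leq\frac{CL^{2d-2}}n\big(\E f(G)\big)^2.
\end{align*}
\end{corollary}
\begin{proof}
The Hermite expansion gives $\Var f(G)=\sum_{k\geq1}\|T_k(f)\|^2/k!,$ and $T_1(f)=0$ because $f$ is even.
By Euler's identity, $\tr T_2(f)=2d\,\E f(G).$
Apply Proposition~\ref{prop:frob} with $\Pi=I$ and $\eta=\tr T_2(f)/n.$
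\end{proof}

For sums of powers of linear forms, the hypothesis is Lewis' position, and the bound holds without logarithms by \cite{Paouris2018}.

\subsection{Majorization by sums of powers}
We first prove the dual statement, which is a moment inequality.

\begin{proposition}\label{prop:moment}
Let $f$ be a convex polynomial on $\R^n$ of degree at most $2d,$ and let $k\in\{2,4,\ldots,2d\}.$
Then every bounded random vector $Y$ in $\R^n$ satisfies
\begin{align*}
\E\langle T_k(f),Y^{\otimes k}\rangle\leq C\alpha^k\,\tr T_2(f)\,\max_{\|\bv\|=1}\E\langle\bv,Y\rangle^k.
\end{align*}
\end{proposition}
\begin{proof}
By scaling, we may assume that the maximum equals one.
Choose orthonormal coordinates in which $T_2(f)$ is diagonal with nonincreasing entries. The $i$-th entry is then at most $\tr T_2(f)/i.$
For integers $0\leq l\leq\log_2n,$ let $\Pi_l$ be the projection onto the coordinates $i$ with $2^l\leq i<2^{l+1}.$
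Its rank is at most $2^l,$ so the triangle inequality in $L^{k/2}$ gives
\begin{align}\label{block}
\big(\E\|\Pi_lY\|^k\big)^{1/k}\leq2^{l/2}.
\end{align}

For $\mathbf l=(l_1,\ldots,l_k),$ let $T_{\mathbf l}$ and $M_{\mathbf l}$ be the images of $T_k(f)$ and $\E Y^{\otimes k}$ under $\Pi_{l_1}\otimes\cdots\otimes\Pi_{l_k}.$
We have to estimate $\sum_{\mathbf l}\langle T_{\mathbf l},M_{\mathbf l}\rangle,$ a sum of at most $L^k$ terms.
Both tensors are symmetric, so it suffices to consider a term with $l_1\leq\cdots\leq l_k.$
Proposition~\ref{prop:frob}, with $\Pi=\sum_{l\geq l_2}\Pi_l$ and $\eta=2^{-l_2}\tr T_2(f),$ gives
\begin{align*}
\|T_{\mathbf l}\|\leq CL^{k/2}\,2^{-l_2/2}\,\tr T_2(f).
\end{align*}
Let $Y'$ be an independent copy of $Y.$
By our normalization, $\E\langle\Pi_lY,Y'\rangle^k\leq\E\|\Pi_lY\|^k.$ So H\"older's inequality and \eqref{block} give
\begin{align*}
\|M_{\mathbf l}\|^2=\E\prod_{j=1}^k\langle\Pi_{l_j}Y,Y'\rangle\leq\prod_{j=1}^k2^{l_j/2}\leq2^{l_2}\,n^{(k-2)/2}.
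\end{align*}
The powers of $2^{l_2}$ cancel in the product $\|T_{\mathbf l}\|\,\|M_{\mathbf l}\|.$
Hence the whole sum is at most $CL^{3k/2}n^{(k-2)/4}\tr T_2(f).$
It remains to note that $(k-2)/4\leq k\theta$ for $k\leq2d.$
\end{proof}

\begin{remark}\label{rem:HT}
Let $Y$ be bounded, with $\E\langle\bv,Y\rangle^{2d}\leq\|\bv\|^{2d}$ for all $\bv.$
For a convex form $f$ of degree $2d,$ the case $k=2d$ reads
\begin{align*}
\E f(Y)\leq CL^{3d}\,n^{(d-1)/2}\,\E f(G).
\end{align*}
Hopkins and Tiegel \cite[Theorem~1.3]{Hopkins2026} proved that $n^{(d-1)/2}\|\bv\|^{2d}-\E\langle\bv,Y\rangle^{2d}$ is a sum of squares in $\bv.$
This gives the same inequality, without logarithms, for the particular convex forms $f(\bx)=\Lambda(\langle\cdot,\bx\rangle^{2d}),$ where $\Lambda$ is a linear functional that is nonnegative on squares.
Frobenius norms of contracted moment tensors also play a central role in their work.
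\end{remark}

\begin{theorem}[\textbf{Majorization Theorem}]\label{thm:major}
Let $g$ be a convex polynomial on $\R^n$ of degree at most $2d$ with $g\geq g(0)=0.$
Let $X$ be a bounded random vector with $\E X=0$ and $\E g(X)\leq1.$
Then there are $\ba_1,\ldots,\ba_J\in\R^n,$ with $J\leq n^{2d},$ such that
\begin{align*}
g(\bx)\leq C+\sum_{j=1}^J\langle\ba_j,\bx\rangle^{2d}\quad\text{for all }\bx\in\R^n,
\qquad
\sum_{j=1}^J\|\langle\ba_j,X\rangle\|_{L^2}^{2d}\leq C\alpha^{2d}.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gauss}(ii), the centered Gaussian vector $Z$ with the covariance of $X$ satisfies $\E g(Z)\leq C.$
By continuity, this remains true with $C+1$ after a small positive multiple of the identity is added to the covariance.
The theorem is invariant under linear changes of coordinates, so we may assume that
\begin{align}\label{normal}
\E g(G)\leq C,\qquad\E XX^T\preceq I.
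\end{align}
By convexity and Lemma~\ref{lem:gauss}(i), we have $\tr T_2(g)=\E\langle\nabla g(G),G\rangle\leq\E g(2G)\leq C.$

Fix $k\in\{2,4,\ldots,2d\}.$
For probability measures $\mu$ and $\mu'$ on the unit sphere, put
\begin{align*}
\Psi(\mu,\mu'):=\int\langle T_k(g),\bx^{\otimes k}\rangle\,d\mu'(\bx)-C\alpha^k\iint\langle\bv,\bx\rangle^k\,d\mu(\bv)\,d\mu'(\bx).
\end{align*}
For a suitable $C,$ Proposition~\ref{prop:moment} says that $\max_{\mu'}\min_\mu\Psi\leq0.$
The function $\Psi$ is affine in the $k$-th moment tensor of each measure, and these tensors form a compact convex set.
By the minimax theorem, there is $\mu_k$ with $\Psi(\mu_k,\mu')\leq0$ for all $\mu'.$
Take point masses for $\mu',$ and use homogeneity and the inequality $s^k\leq1+s^{2d}.$ For all $\bx\in\R^n,$ we obtain
\begin{align}\label{eachk}
\langle T_k(g),\bx^{\otimes k}\rangle\leq C\alpha^k\int\langle\bv,\bx\rangle^kd\mu_k(\bv)\leq C+C\alpha^{2d}\int\langle\bv,\bx\rangle^{2d}d\mu_k(\bv).
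\end{align}

By Jensen's inequality, the nonnegativity of $g$ and Taylor's formula,
\begin{align*}
g(\bx)\leq\E g(G+\bx)+\E g(G-\bx)=2\,\E g(G)+\sum_{k=2,4,\ldots,2d}\frac2{k!}\langle T_k(g),\bx^{\otimes k}\rangle.
\end{align*}
Let $\mu$ be the average of the measures $\mu_k.$
Then \eqref{normal} and \eqref{eachk} give
\begin{align*}
g(\bx)\leq C+C\alpha^{2d}\int\langle\bv,\bx\rangle^{2d}d\mu(\bv).
\end{align*}
The tensors $\bv^{\otimes2d}$ with $\|\bv\|=1$ form a compact subset of an affine hyperplane in a space of dimension $n^{2d}.$
By Carath\'eodory's theorem, we may take $\mu$ to have at most $n^{2d}$ atoms.
Absorbing the coefficients into the atoms, we obtain vectors $\ba_j$ with $\sum_j\|\ba_j\|^{2d}\leq C\alpha^{2d}.$
Finally, $\|\langle\ba_j,X\rangle\|_{L^2}\leq\|\ba_j\|$ by \eqref{normal}.
\end{proof}

\section{SOCP inner approximation for convex polynomial programs}\label{sect:4}
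We now return to the problem~\eqref{P}, under the following assumption.
\begin{itemize}
\item[{\bf (A)}] The polynomials $f_1,\ldots,f_m$ are convex of degree at most $2d,$ and the feasible set $K$ is compact with nonempty interior.
\end{itemize}

\begin{definition}[power-sum set]
A {\em power-sum set} is a set of the form
\begin{align*}
P=\Big\{\bx\in\R^n\colon\ell_i(\bx)\leq1,\ \sum_{j=1}^J\ell_{ij}(\bx)^{2d}\leq1,\ i=1,\ldots,m\Big\},
\end{align*}
where $\ell_i$ and $\ell_{ij}$ are affine functions and $J\leq n^{2d}.$
\end{definition}

\begin{remark}
A power-sum set is the projection of the set defined by
\begin{align*}
\ell_i(\bx)\leq1,\qquad-z_{ij}\leq\ell_{ij}(\bx)\leq z_{ij},\qquad\sum_{j=1}^Jz_{ij}^{2d}\leq1.
\end{align*}
These are at most $2m(n^{2d}+1)$ first-order SDSOS-convex polynomial inequalities in $(\bx,\bz).$
For the sets constructed below, all $\ell_i$ and $\ell_{ij}$ have a common zero. So the Slater condition holds, and \cite[Theorem~4.1]{Yang2025} applies.

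There is also a direct SOCP representation of size at most $m(dn^{2d}+1).$
Indeed, $t^{2d}\leq u_d$ if and only if there are $u_1,\ldots,u_{d-1}$ such that, with $u_0=1,$
\begin{align*}
\begin{pmatrix}1&t\\t&u_1\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}u_{k-1}&u_k\\u_k&u_{k+1}\end{pmatrix}\succeq0,\quad k=1,\ldots,d-1.
\end{align*}
For each $i,$ the two remaining linear inequalities form one diagonal block.
\end{remark}

Both approximation theorems follow from one lemma.

\begin{lemma}\label{lem:core}
Suppose that {\bf (A)} holds, and let $X$ be a random vector in $K$ whose mean $\bx_0$ is an interior point of $K.$
Then there is a power-sum set $P\subset K,$ with $\bx_0$ in its interior, whose gauge $\gamma(\by):=\inf\{t>0\colon\by\in t(P-\bx_0)\}$ has the following property.
If $r\geq2d+\log m,$ $\beta\geq1,$ and $Y$ is a random vector in $K-\bx_0$ with
\begin{align}\label{hyper}
\|\langle\ba,Y\rangle\|_{L^r}\leq\beta\,\|\langle\ba,X-\bx_0\rangle\|_{L^2}\quad\text{for all }\ba\in\R^n,
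\end{align}
then $\|\gamma(Y)\|_{L^r}\leq C\alpha\beta.$
\end{lemma}
\begin{proof}
Translate so that $\bx_0=0.$
If $f_i(0)=0,$ then the convex polynomial $f_i$ has a local maximum at the origin. It is then identically zero, and we replace it by $-1.$
After rescaling, we may therefore write
\begin{align*}
f_i=-1+\ell_i+g_i,
\end{align*}
where $\ell_i$ is linear and $g_i$ is convex with $g_i\geq g_i(0)=0.$
On $K$ we have $\ell_i+g_i\leq1.$ It follows that $\ell_i\leq1$ on $K$ and that $\E g_i(X)\leq1.$

Theorem~\ref{thm:major} gives forms $p_i(\bx)=\sum_j\langle\ba_{ij},\bx\rangle^{2d}$ with $g_i\leq C_0+p_i,$ where $C_0$ depends only on $d.$ Put
\begin{align*}
Q:=\{\bx\colon\ell_i(\bx)\leq1,\ p_i(\bx)\leq1,\ i=1,\ldots,m\},\qquad P:=(C_0+2)^{-1}Q.
\end{align*}
Then $P$ is a power-sum set with the origin in its interior.
Since $f_i\leq C_0+1$ on $Q$ and $f_i(0)=-1,$ convexity gives $f_i\leq0$ on $P.$ Thus $P\subset K.$

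The gauge of $P$ is $\gamma=(C_0+2)\max_i\max\{\ell_i,\,p_i^{1/(2d)}\}.$
By the triangle inequality in $L^{r/(2d)},$ \eqref{hyper} and Theorem~\ref{thm:major},
\begin{align*}
\big\|p_i(Y)^{1/(2d)}\big\|_{L^r}^{2d}\leq\sum_j\|\langle\ba_{ij},Y\rangle\|_{L^r}^{2d}\leq C(\alpha\beta)^{2d}.
\end{align*}
As $\ell_i(Y)\leq1$ and $m^{1/r}\leq e,$ we conclude that $\|\gamma(Y)\|_{L^r}\leq C(1+m^{1/r}\alpha\beta)\leq C\alpha\beta.$
\end{proof}

\subsection{Approximating the feasible set}

\begin{theorem}\label{thm:volume}
Suppose that {\bf (A)} holds, and let $\bx_0$ be the centroid of $K.$
Then there is a power-sum set $P$ with $\bx_0\in P\subset K$ such that, for every $\varepsilon\in(0,1),$
\begin{align*}
\vol\big(K\setminus(\bx_0+\rho(P-\bx_0))\big)\leq\varepsilon\vol(K),\quad\text{where }\ \rho=Cn^\theta L^{3/2}\log(2m/\varepsilon).
\end{align*}
In particular, $\vol(K)^{1/n}\leq Cn^\theta L^{3/2}\log(2m)\,\vol(P)^{1/n}.$
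\end{theorem}
\begin{proof}
Let $X$ be uniform on $K,$ and take $P$ from Lemma~\ref{lem:core}.
Put $Y:=X-\bx_0$ and $r:=2d+\log(m/\varepsilon).$
By Lemma~\ref{lem:classical}(i), condition \eqref{hyper} holds with $\beta=Cr.$ Hence $\|\gamma(Y)\|_{L^r}\leq C\alpha r.$
By Markov's inequality, $\gamma(Y)$ exceeds $e$ times this bound with probability at most $e^{-r}\leq\varepsilon.$
Since $r\leq C\log(2m/\varepsilon),$ this is the first assertion.
For $\varepsilon=1/2,$ it gives $\rho^n\vol(P)\geq\vol(K)/2,$ and the second assertion follows.
\end{proof}

\subsection{Approximating the optimal value}
The optimal solution for a random objective need not satisfy \eqref{hyper} with a small $\beta,$ so we smooth it first.

\begin{theorem}\label{thm:value}
Suppose that {\bf (A)} holds, and let $\bxi$ be any centered Gaussian vector in $\R^n.$
Then there is a power-sum set $P\subset K,$ depending on the distribution of $\bxi,$ such that
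\begin{align*}
w_{\bxi}(P)\leq w_{\bxi}(K)\leq Cn^\theta L^{3/2}(\log2m)^{1/2}\,w_{\bxi}(P).
\end{align*}
\end{theorem}
\begin{proof}
Write $\bxi=\Gamma G$ for a matrix $\Gamma.$
Let $\bx^*(G)$ be a measurable choice of an optimal solution to \eqref{P}, for instance the one of least norm.
Fix an interior point $\widehat\bx$ of $K,$ and put
\begin{align*}
X=\phi(G):=\tfrac12\big(\bx^*(G)+\widehat\bx\big).
\end{align*}
Then $X\in K,$ the mean $\bx_0$ of $X$ is an interior point of $K,$ and $\E\langle\bxi,X\rangle=w_{\bxi}(K)/2.$
Take $P$ from Lemma~\ref{lem:core}. The first inequality holds because $P\subset K.$

Let $r:=2d+\log m,$ $\tau:=(r-1)^{-1/2}$ and $Y:=(U_\tau\phi)(G)-\bx_0.$
Since $K$ is closed and convex, $Y\in K-\bx_0.$
By Lemma~\ref{lem:classical}(ii), condition \eqref{hyper} holds with $\beta=1.$ Hence $\|\gamma(Y)\|_{L^2}\leq C\alpha.$
The operator $U_\tau$ is self-adjoint for the Gaussian measure and multiplies linear functions by $\tau.$ Therefore
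\begin{align*}
\frac\tau2\,w_{\bxi}(K)=\E\langle\bxi,Y\rangle\leq\E\big[\gamma(Y)\,\sigma_{P-\bx_0}(\bxi)\big]\leq C\alpha\,\|\sigma_{P-\bx_0}(\bxi)\|_{L^2}.
\end{align*}
Finally, $0\leq\sigma_{P-\bx_0}(\bv)\leq\sigma_P(\bv)+\sigma_P(-\bv),$ and the last expression is a seminorm of $\bv.$
Lemma~\ref{lem:classical}(i) thus gives $\|\sigma_{P-\bx_0}(\bxi)\|_{L^2}\leq Cw_{\bxi}(P).$
Since $\tau^{-1}\leq C(\log2m)^{1/2},$ the proof is complete.
\end{proof}

\section{An SOS-convex example and optimality of the exponent}\label{sect:5}
In this section, $n=q^2,$ and we identify $\R^n$ with the space of $q\times q$ matrices. We consider the unit ball of the Schatten $2d$-norm,
\begin{align*}
K_q:=\{X\in\R^{q\times q}\colon f(X)\leq0\},\qquad f(X):=\tr\big((XX^T)^d\big)-1.
\end{align*}
The identity that makes $t^{2d}$ first-order SDSOS-convex also certifies the convexity of $f.$

\begin{lemma}
The polynomial $f$ is SOS-convex.
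\end{lemma}
\begin{proof}
Put $A:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and $B:=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$
Then $f(X)=\frac12\tr A^{2d}-1,$ and so
\begin{align*}
2h_f(X,Y)=\tr\big(A^{2d}-2dAB^{2d-1}+(2d-1)B^{2d}\big).
\end{align*}
The linear map $s^it^j\mapsto\tr(A^iB^j)$ sends the square of $\sum c_{ij}s^it^j$ to $\|\sum c_{ij}A^iB^j\|^2.$
Applying it to \eqref{identity} with $k=d$ writes $h_f$ as a sum of squares.
\end{proof}

Thus $K_q$ satisfies {\bf (A)} with $m=1,$ and it has an exact SDP representation of polynomial size \cite{Helton2010}.
To bound its SOCP approximations, we follow the idea of \cite[proof of Theorem~2]{Fawzi2021}: we test a factorization of the slack against the inner product of a Gaussian matrix and a random rank-one matrix.

\begin{theorem}\label{thm:lower}
Let $n=q^2,$ and let $P\subset K_q$ be a nonempty set with an SOCP representation of size $N.$ Then
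\begin{align*}
\vol(K_q)^{1/n}\geq\rho\,\vol(P)^{1/n}\quad\text{and}\quad w_G(K_q)\geq\rho\,w_G(P),\quad\text{where }\ \rho=\frac{n^\theta}{C(\log2N)^{3/2}}.
\end{align*}
\end{theorem}
\begin{proof}
We first estimate $K_q$ from below.
By Lemma~\ref{lem:classical}(v), we have $\|G\|_{\rm op}\leq4\sqrt q$ with probability at least $1/2.$ In that event, $G\in4q^{1/2+1/(2d)}K_q.$
The Gaussian density is at most one, so this dilate has volume at least $1/2.$
Together with Lemma~\ref{lem:classical}(iv), this gives
\begin{align}\label{Klarge}
Cw_G(K_q)/n\geq\vol(K_q)^{1/n}\geq\tfrac18\,q^{-1/2-1/(2d)}.
\end{align}

Next, we estimate $P$ from above.
Let $P$ be given by \eqref{lift}. Fix a dense sequence in $P,$ and an admissible auxiliary vector for each of its terms.
Let $X=X(G)$ be the first term with $\langle G,X\rangle\geq\sigma_P(G)-1,$ and let $\bz=\bz(G)$ be its auxiliary vector.
Let $W:=\bu\bv^T,$ where $\bu$ and $\bv$ are uniform on $\{\pm q^{-1/2}\}^q$ and $G,\bu,\bv$ are independent.
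The entries of $W$ are uncorrelated, with mean zero and variance $q^{-2}.$ Hence
\begin{align}\label{test}
\E\big[\langle G,W\rangle\,(1-\langle X,W\rangle)\big]=-q^{-2}\,\E\langle G,X\rangle.
\end{align}

Every matrix in $K_q$ has operator norm at most one, so $|\langle\cdot,W\rangle|\leq1$ on $P.$
Apply Lemma~\ref{lem:factor} to each of the finitely many values of $W.$ This yields
\begin{align*}
1-\langle X,W\rangle=\sum_{j=0}^N\kappa_j,
\end{align*}
where $\kappa_0=\kappa_0(W)$ and $\kappa_j=\langle A_j(X,\bz),B_j(W)\rangle$ for $j\geq1.$
All $\kappa_j$ are nonnegative, and their sum is at most $2.$
Put $r:=2+\log N$ and $p:=r/(r-1).$
By H\"older's inequality and $\sum_j\kappa_j^p\leq(\sum_j\kappa_j)^p,$
\begin{align}\label{sumk}
\sum_{j=0}^N\|\kappa_j\|_{L^p}\leq(N+1)^{1/r}\Big(\E\sum_{j=0}^N\kappa_j^p\Big)^{1/p}\leq2e.
\end{align}

Fix $j.$ For every value of $G,$ the function $W\mapsto\kappa_j$ lies in one fixed space of dimension at most three.
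Equip this space with the $L^p$-norm and choose an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.
We obtain an expansion with at most three terms,
\begin{align*}
\kappa_j=\sum_la_l(G)\,b_l(W),\qquad\|b_l(W)\|_{L^p}=1,\qquad\|a_l(G)\|_{L^p}\leq\|\kappa_j\|_{L^p}.
\end{align*}
For a matrix $D$ with $\|D\|=1,$ we have $\|\langle D,G\rangle\|_{L^r}\leq\sqrt r,$ and Lemma~\ref{lem:classical}(iii) gives $\|\langle D,W\rangle\|_{L^r}\leq r/q.$
By H\"older's inequality,
\begin{align*}
\big\|\E[a_l(G)\,G]\big\|\leq\sqrt r\,\|\kappa_j\|_{L^p},\qquad\big\|\E[b_l(W)\,W]\big\|\leq r/q.
\end{align*}
Since $G$ and $W$ are independent, it follows that $|\E[\langle G,W\rangle\kappa_j]|\leq3r^{3/2}q^{-1}\|\kappa_j\|_{L^p}.$

Summing over $j$ and using \eqref{test} and \eqref{sumk}, we get $w_G(P)-1\leq\E\langle G,X\rangle\leq6e\,r^{3/2}q.$
By Lemma~\ref{lem:classical}(iv),
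\begin{align}\label{Psmall}
\vol(P)^{1/n}\leq Cw_G(P)/n\leq C(\log2N)^{3/2}\,q^{-1}.
\end{align}
As $q^{1/2-1/(2d)}=n^\theta,$ both assertions follow from \eqref{Klarge} and \eqref{Psmall}.
\end{proof}

\begin{corollary}
Let $d\geq2$ be fixed.
In Theorems~\ref{thm:volume} and~\ref{thm:value}, the exponent $\theta=1/4-1/(4d)$ cannot be replaced by a smaller one.
This remains true if $m=1,$ the constraint is SOS-convex, and $P$ may be any subset of $K$ with an SOCP representation of size $\exp(n^{o(1)}).$
\end{corollary}
\begin{proof}
For such sizes, Theorem~\ref{thm:lower} gives $\rho\geq n^{\theta-o(1)}$ as $n=q^2\to\infty.$
\end{proof}

\section{Conclusions}\label{sect:6}
We have shown that projections of first-order SDSOS-convex systems of polynomial size approximate every convex polynomial program of fixed degree $2d$ whose feasible set is compact with nonempty interior. Up to logarithms, the loss is at most $n^{1/4-1/(4d)},$ both for covering most of the feasible set and for the expected value of a centered Gaussian linear objective.
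One SOS-convex constraint shows that no other SOCP inner approximation of polynomial size has a smaller worst-case exponent.

Two questions remain open.
We do not know whether a dilation with the same exponent can cover all of $K.$
Also, the minimax step in Theorem~\ref{thm:major} is not constructive, and we do not know whether the approximating sets can be found in polynomial time.

\end{document}
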